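# The Price of Reusing Data in Regularized Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regularized policy iteration algorithm REG-LSPI when it returns to data that it has already used. With $n$ fresh samples per iteration, its loss is of order $n^{-1/(2+2\alpha)}$, where $\alpha$ is the capacity exponent of the function space. It has been asserted that this guarantee survives the reuse of one data set. We show that it does not.

Suppose that $m$ independent data sets of size $n$ are available, and that the regularization coefficients lie between $1/n$ and $1/(m\,\mathrm{polylog}\,n)$. We construct a kernel problem, depending on $n$ and $m$ but with uniformly bounded capacity, smoothness and concentrability constants, on which $O(\log n)$ consecutive iterations on old data turn an optimal policy into one with loss $\Omega((m\log 2m)^{-1/2})$. For one data set, this is a constant.

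Conversely, suppose that each iteration draws its data set uniformly at random and uses the coefficients $n^{-1/(1+\alpha)}$. Under the same regularity assumptions, the expected loss after $K$ iterations is $O(n^{-1/(2+2\alpha)}+m^{-1/2}+\gamma^K)$, where $\gamma$ is the discount factor. No condition on the complexity of the greedy policies is needed. As $K\to\infty$, this bound is tight up to logarithmic factors.

**Keywords:** reinforcement learning, approximate policy iteration, regularization, data reuse, lower bounds

## 1. Introduction

One attraction of least-squares policy iteration is that a single batch of transitions can be used to evaluate every policy that the algorithm encounters (Lagoudakis and Parr, 2003). This is awkward to analyze, because each policy then depends on the data used to evaluate it. One remedy is to draw new samples in each iteration (Lazaric et al., 2012). Another is to bound the complexity of the class of policies (Antos et al., 2008; Xie et al., 2021). The second remedy is generally unavailable for greedy policies in nonparametric spaces, since a function of very small norm can have a very complicated sign pattern.

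Farahmand et al. (2016) analyze REG-LSPI, a nonparametric algorithm whose evaluation step, REG-LSTD, consists of two coupled regularized regressions. Their theorems assume fresh samples and give the minimax rate for policy evaluation. In their Section 5 and Appendix B, they also state that the proofs remain valid when one data set is used throughout. If so, control of the value functions alone would make data reuse free.

We determine how far their guarantee extends in this direction. Their theorems for fresh samples are not in question.

### 1.1 Contributions

Our main result is a lower bound (Theorem 1). There are problems with no approximation error and with bounded regularity constants on which REG-LSPI leaves an optimal policy and, with a single data set, incurs a constant loss from iteration $O(\log n)$ onward. With $m$ data sets, used in any order, the loss is at least of order $(m\log 2m)^{-1/2}$ after logarithmically many consecutive iterations on old data. The construction uses a specially designed kernel and the usual rule that breaks ties by a fixed order of the actions. It covers all coefficients between $1/n$ and $1/(m\,\mathrm{polylog}\,n)$.

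We then prove a matching upper bound, up to logarithms, for uniformly random reuse with coefficients $n^{-1/(1+\alpha)}$ (Theorem 3 and Corollary 4). For a total of $T=mn$ samples, the best worst-case loss of this scheme in the long run is $T^{-1/(4+2\alpha)}$, up to logarithms. Stopping after one pass gives $T^{-1/(2+2\alpha)}$, up to logarithms.

## 2. Background and Notation

Consider a Markov decision process (MDP) with state space $\mathcal X$, finite action set $\mathcal A$, expected reward $r$ and discount factor $\gamma\in(0,1)$. For a deterministic stationary policy $\pi$, let
$$(P^\pi Q)(x,a)=\mathbb E[Q(X',\pi(X'))\mid x,a],\qquad T^\pi Q=r+\gamma P^\pi Q.$$
The fixed point of $T^\pi$ is $Q^\pi$, and $Q^*=\sup_\pi Q^\pi$. Given a distribution $\rho$ on state-action pairs, the loss of $\pi$ is
$$\mathcal L(\pi)=\|Q^*-Q^\pi\|_{L_1(\rho)}.$$
The greedy policy of $Q$ maximizes $Q(x,\cdot)$, with ties broken by a fixed order of the actions.

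A *data set* consists of $n$ independent samples $(Z_i,R_i,X_i')$. The pair $Z_i$ has distribution $\nu$, and $(R_i,X_i')$ is the resulting reward and next state. We write $\mathbb E_n$ for the sample average, and $\|\cdot\|_n$ and $\|\cdot\|_\nu$ for the empirical and population $L_2$-norms. When $\pi$ is being evaluated, we put $Z_i'=(X_i',\pi(X_i'))$ and $Y_i(Q)=R_i+\gamma Q(Z_i')$. Covering numbers in the supremum norm are denoted by $\mathcal N_\infty$.

## 3. Regularized Policy Iteration with Data Reuse

Let $\mathcal F$ be a set of functions on $\mathcal X\times\mathcal A$, with regularizer $J$. Given a policy and a data set, REG-LSTD computes
$$\hat h(Q)=\operatorname*{argmin}_{h\in\mathcal F}\ \|h-Y(Q)\|_n^2+\lambda_hJ^2(h),\tag{1}$$
$$\hat Q=\operatorname*{argmin}_{Q\in\mathcal F}\ \|Q-\hat h(Q)\|_n^2+\lambda_QJ^2(Q).\tag{2}$$
We assume that minimizers exist and are selected by a fixed measurable rule that depends only on the objective.

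We are given independent data sets $\mathcal D^1,\dots,\mathcal D^m$ and an initial policy $\pi_0$. Iteration $k=0,1,\dots$ of REG-LSPI applies (1)–(2) to $\pi_k$ and $\mathcal D^{I_k}$. It then lets $\pi_{k+1}$ be the greedy policy of the result $\hat Q^{(k)}$.

The sequence $(I_k)$ is the *schedule*. Iteration $k$ is *stale* if $I_k\in\{I_0,\dots,I_{k-1}\}$. In the *random schedule*, the $I_k$ are uniform, mutually independent, and independent of the data.

### 3.1 Why Does Reuse Matter?

The argument for reuse in Farahmand et al. (2016) is that their concentration bounds take a supremum over $Q$ and $T^\pi Q$ separately. However, $\pi$ also appears in the sampled target $Q(X',\pi(X'))$. A cover of $\mathcal F$ gives a cover of these targets for one policy, but not for all greedy policies at once.

REG-LSTD can exploit this gap. In a reproducing kernel Hilbert space (RKHS), its solution has a kernel term at each successor $Z_i'$, with a coefficient determined by the predecessor $Z_i$. The greedy action at a state can therefore record *where the sampled visits to that state came from*.

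## 4. Theoretical Analysis

Fix $\gamma,\alpha\in(0,1)$. A *problem* consists of an MDP, the distributions $\nu$ and $\rho$, and the pair $(\mathcal F,J)$. It is *$B$-regular* if it satisfies the following assumptions.

**Assumption B1 (Boundedness)** The state space is a compact subset of a Euclidean space, $|\mathcal A|\le B$, and rewards lie in $[-1,1]$. Functions in $\mathcal F$ are measurable and bounded by $1/(1-\gamma)$.

**Assumption B2 (Capacity)** The regularizer is a pseudo-norm, and for all $u,R>0$,
$$\ln\mathcal N_\infty(u,\{Q\in\mathcal F:J(Q)\le R\})\le B(R/u)^{2\alpha}.$$

We work directly with functions of state-action pairs. Farahmand et al. (2016) use such spaces in their RKHS formulation (Section 4.2.2), and allow this form of the entropy condition in the discussion of their Assumption A4.

**Assumption B3 (Realizability and Smoothness)** For every policy $\pi$, we have $Q^\pi\in\mathcal F$ and $J(Q^\pi)\le1$. For every $Q\in\mathcal F$, we have $T^\pi Q\in\mathcal F$ and $J(T^\pi Q)\le B(1+J(Q))$.

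This is the content of their Assumptions A6 and A7, imposed on all policies. It rules out approximation error as a cause of failure.

**Assumption B4 (Concentrability)** For all $t\ge0$ and all policies $\pi'_1,\dots,\pi'_t$,
$$\left\|\frac{d(\rho P^{\pi'_1}\cdots P^{\pi'_t})}{d\nu}\right\|_\nu\le B.$$

This bounds all the concentrability coefficients in their analysis. Under B1 and B4, the error propagation theorem of Farahmand et al. (2010), in the form of Theorem 13 of Farahmand et al. (2016) with $p=1$ and $r=1/2$, gives the deterministic inequality
$$\mathcal L(\pi_K)\le C\Big(\sum_{k<K}\gamma^{K-k}\big\|\hat Q^{(k)}-T^{\pi_k}\hat Q^{(k)}\big\|_\nu^2\Big)^{1/2}+C\gamma^K.\tag{3}$$
Here and below, $c$ and $C$ are positive constants that depend only on $\gamma$, $\alpha$ and $B$.

### 4.1 Lower Bound for Every Schedule

Let $s=4+2/\alpha$ and $L=\lceil2\log_2n\rceil$.

**Theorem 1 (Lower Bound)** *There are $B_0,c,n_0>0$, depending only on $\gamma$ and $\alpha$, with the following property. Let $n\ge n_0$ and $1\le m\le n/\ln^sn$. There is a $B_0$-regular problem with finitely many states, three actions and an RKHS norm $J$, together with an optimal initial policy $\pi_0$, such that the following holds with probability at least $1-1/n$.*

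*For every schedule, every choice of coefficients satisfying*
$$\frac1n\le\lambda_h,\lambda_Q\le\frac1{m\ln^sn}\tag{4}$$
*in each iteration, and every $K\ge L$ for which iterations $K-L,\dots,K-1$ are stale,*
$$\mathcal L(\pi_K)\ge\frac c{\sqrt{m\ln(2m)}}.$$
*The schedule and the coefficients may depend on the data. The conclusion also holds if (1)–(2) are solved over the whole RKHS. In this problem, $J(Q^\pi)\ge c$ for every $\pi$.*

**Proof** See Appendix A. ∎

Farahmand et al. (2016) prescribe the coefficients $(nJ^2(Q^{\pi_k}))^{-1/(1+\alpha)}$. For $m=1$ and large $n$ these satisfy (4), so the loss is at least a constant for every $K>L$. At $K=L+1$, the bound of their Theorem 14 tends to zero with $n$. That theorem therefore does not extend to a reused data set.

Rotating through logarithmically many data sets does not repair this. Take $m=\lceil C\ln n\rceil$ with $C$ large. At the end of the first pass, the fresh-sample guarantee applies. At the end of the second pass, and at every later iteration, the loss is at least of order $(\ln n\,\ln\ln n)^{-1/2}$.

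The construction has $L$ levels. Each has two states, $a$ and $b$, with the same transition law, which is uniform over many *cells*. One action at the cells, called hold, has a very small feature of its own at each cell. Samples from $a$ keep this action greedy, and a sample from $b$ removes it permanently. The policy thus records the sampled successors of $b$, and retains the record while other data sets are being used.

When the alternative to holding becomes costly, old data make $b$ appear to have worse successors than $a$. Linear extrapolation to a third state magnifies this false difference. As a result, the level above adopts an action whose true cost is twice as large. Over $L$ iterations, an error of order $n^{-2}$ grows to a constant. To record $m$ data sets, the state $b$ must have probability of order $1/(m\ln 2m)$, and B4 turns this into the stated loss.

### 4.2 Upper Bound for the Random Schedule

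In this section and the next, both coefficients equal
$$\lambda=n^{-1/(1+\alpha)}.$$
Let $\mathcal E(\pi,\mathcal D)=\|\hat Q-T^\pi\hat Q\|_\nu^2$, where $\hat Q$ is computed from $\pi$ and $\mathcal D$. We need a version of Theorem 11 of Farahmand et al. (2016) in which the confidence level enters additively.

**Proposition 2 (Policy Evaluation)** *Under B1–B3, for every fixed $\pi$ and every $t\ge0$,*
$$\mathbb P\{\mathcal E(\pi,\mathcal D)>C(\lambda+t/n)\}\le e^{-t}.$$

**Proof** See Appendix B. ∎

**Theorem 3 (Upper Bound)** *For every $B$-regular problem, every fixed $\pi_0$ and all $n,m,K\ge1$, the random schedule with $\lambda_h=\lambda_Q=\lambda$ satisfies*
$$\mathbb E\,\mathcal L(\pi_K)\le C\big(n^{-\frac1{2+2\alpha}}+m^{-1/2}+\gamma^K\big).$$

**Proof** The objectives (1)–(2) depend on the evaluated policy only through its actions at the $n$ sampled successors. Hence the policies that can result from an iteration on $\mathcal D^u$ form a set $\Pi_u$ that is determined by $\mathcal D^u$ and has at most $|\mathcal A|^n$ elements. Define
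$$W_u=\max_{\pi\in\Pi_u}\sum_{v\ne u}\mathcal E(\pi,\mathcal D^v).$$

Let $C_1$ be the constant of Proposition 2. Since $n\lambda\ge1$, every fixed $\pi$ satisfies
$$\mathbb E\exp\big(n\mathcal E(\pi,\mathcal D)/(2C_1)\big)\le2e^{n\lambda/2}\le e^{2n\lambda}.$$
Condition on $\mathcal D^u$, use the independence of the other data sets, and bound the maximum by a sum. This gives $\mathbb E\exp(nW_u/(2C_1))\le|\mathcal A|^ne^{2mn\lambda}$. By Jensen's inequality, $\mathbb EW_u\le C(1+m\lambda)$.

For $k\ge1$, we have $\pi_k\in\Pi_{I_{k-1}}$. The index $I_k$ is independent of the data and $\pi_k$, and $I_{k-1}$ is independent of the data. Since $\mathcal E\le4/(1-\gamma)^2$,
$$\mathbb E\,\mathcal E(\pi_k,\mathcal D^{I_k})=\frac1m\,\mathbb E\sum_{v=1}^m\mathcal E(\pi_k,\mathcal D^v)\le\frac{C+\mathbb EW_{I_{k-1}}}m\le C\Big(\lambda+\frac1m\Big).$$
For $k=0$, Proposition 2 applies directly. Inequality (3) and Jensen's inequality complete the proof. ∎

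### 4.3 The Long-Run Loss

Let $\mathcal R(n,m)$ be the supremum of $\limsup_{K\to\infty}\mathbb E\,\mathcal L(\pi_K)$ over all $B$-regular problems and initial policies, under the random schedule with coefficients $\lambda$.

**Corollary 4** *If $B$ and $n$ exceed constants that depend only on $\gamma$ and $\alpha$, then for every $m\ge1$,*
$$\frac c{\ln^{s/2}n}\big(n^{-\frac1{2+2\alpha}}+m^{-1/2}\big)\le\mathcal R(n,m)\le C\big(n^{-\frac1{2+2\alpha}}+m^{-1/2}\big).$$

**Proof** See Appendix C. ∎

Under a budget $mn\le T$, the two terms balance at $m\asymp T^{1/(2+\alpha)}$, where both are of order $T^{-1/(4+2\alpha)}$. This is slower than $T^{-1/4}$ however small $\alpha$ is. In contrast, Proposition 2 and (3) show that one pass through $m\asymp\ln T$ data sets has expected loss $O((T/\ln T)^{-1/(2+2\alpha)})$.

#### 4.3.1 Comparison with Earlier Results

The closest positive result is that of Antos et al. (2008). They reuse one trajectory in all iterations, and require a finite VC-crossing dimension to control the greedy policies. Theorem 1 shows that for REG-LSPI, metric entropy and smoothness cannot replace a condition of that kind. Theorem 3 needs no such condition, and pays $m^{-1/2}$ instead.

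For fitted value iteration, Munos and Szepesvári (2008) obtain bounds with both fresh and reused samples. There the target $\max_aQ(X',a)$ is Lipschitz in $Q$, so the gap described in Section 3.1 does not arise.

Later sharp analyses, such as Duan et al. (2021) for on-policy kernel LSTD, concern a fixed policy. Dikkala et al. (2020) give bounds with an additive confidence term for related minimax estimators. Proposition 2 uses standard techniques, and we include its proof because we need it for exactly (1)–(2).

Policy oscillation caused by approximation error is well known (Bertsekas, 2011). Lee and Yang (2026) give a recent example in which misspecified Bellman residual minimization returns a poor policy. Our example has no approximation error, and the same algorithm succeeds on it with fresh data.

Two of our ideas have precedents outside reinforcement learning. The counting argument in Theorem 3 adapts the description-length argument of adaptive data analysis (Dwork et al., 2015). Iterates that encode information about the sample and later overfit it appear in lower bounds for gradient methods (Amir et al., 2021), including multi-pass stochastic gradient descent (Vansover-Hager et al., 2025). Those works design the loss function. Here the least-squares objectives are given, and only the greedy policy passes from one iteration to the next.

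## 5. Conclusion and Future Work

Regularizing the value functions does not make data reuse safe for REG-LSPI. With randomly selected data sets and the standard order of regularization, the worst-case price of reuse is an additive $m^{-1/2}$, up to logarithms.

The lower bound is a worst-case statement. Its problem depends on $n$ and $m$, and the construction uses exact ties between actions. Its kernel is not universal and treats the actions differently. We do not know whether the same failure occurs for a Sobolev or Gaussian kernel in fixed dimension. It also remains open whether Theorem 3 holds for deterministic rotation, and whether the logarithmic gaps can be closed.

## Proofs and Auxiliary Results

Appendix A proves Theorem 1. Appendices B and C prove Proposition 2 and Corollary 4.

## Appendix A. Proof of Theorem 1 (Lower Bound)

We choose a sufficiently small $\eta\in(0,1/100]$, depending on $\gamma$ and $\alpha$, and then a sufficiently large $n_0$. Constants hidden in $O(\cdot)$ depend only on $\gamma$ and $\alpha$, and **not on $\eta$**. The constants $c$ and $C$ may also depend on $\eta$.

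### A.1 The Problem

Set
$$\Lambda=35/\gamma^3,\quad A=40(1+\Lambda),\quad\kappa=2\ln(100m),\quad\theta=\frac1{4000\,m\kappa},\quad\varepsilon=n^{-3/\alpha}.$$
For $l=1,\dots,L$, set
$$\delta_l=\eta^22^{-l},\qquad\sigma_l=l^{-1/\alpha},\qquad\beta_l^2=\frac{\delta_l}{\gamma\eta},\qquad\nu_l=\frac1{20l^2}.$$
Choose an even integer $N_l$ with $\kappa\le n\nu_l/N_l\le2\kappa$.

The actions, in tie-breaking order, are **go**, **quit** and **hold**. There is an absorbing state $\bot$. Level $l$ contains three *sources* $a_l,b_l,e_l$, a set of $N_l$ *cells*, a *clock* $o_l$ and a *pump* $p_l$. For $l<L$ it also contains a *gate* $d_l$. We read $d_L$ as $\bot$.

The following table defines the MDP and a linear space $\mathcal H$ of functions. Each level has its own free coordinates $q_a,q_b,q_x,q_d,q_o,q_p$ and $(f_j)$. Rewards are deterministic.

| Pair at level $l$ | Reward | Next state | Value of $Q\in\mathcal H$ | Scale |
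|---|---|---|---|---|
| $a_l$, any action | $-10A\delta_l$ | uniform cell of level $l$ | $q_a$ | $\sigma_l$ |
| $b_l$, any action | $2A\delta_l$ | uniform cell of level $l$ | $q_b$ | $\sigma_l$ |
| $e_l$, any action | $(1+\Lambda)r(a_l)-\Lambda r(b_l)$ | uniform cell of level $l$ | $(1+\Lambda)q_a-\Lambda q_b$ | – |
| any cell, go | $0$ | $d_l$ or $o_l$, equally likely | $q_x$ | $\sigma_l$ |
| cell $j$, hold | $0$ | $\bot$ | $f_j$ | $\varepsilon$ |
| $d_l$, go ($l<L$) | $-\delta_l-\gamma r(e_{l+1})$ | $e_{l+1}$ | $q_d$ | $\sigma_l$ |
| $o_l$, go | $0$ | $\bot$ | $q_o$ | $\beta_l$ |
| $p_l$, any action | $\eta\sigma_l^2$ | $o_l$ | $q_p$ | $\sigma_l$ |

Every other pair has reward zero, leads to $\bot$, and has value zero for all $Q\in\mathcal H$.

Let $J^2(Q)$ be the sum of $(\text{coordinate}/\text{scale})^2$ over all free coordinates. This makes $\mathcal H$ an RKHS. Put $\mathcal F=\{Q\in\mathcal H:\|Q\|_\infty\le1/(1-\gamma)\}$.

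Under $\nu$, actions are uniform. Each of $a_l$, $o_l$, $p_l$ and (for $l<L$) $d_l$ has mass $\nu_l$. The cells of level $l$ share mass $\nu_l$ equally. The states $b_l$ and $e_l$ have masses $\theta\nu_l$ and $\eta\theta\nu_l$. The remaining mass, which is at least $1/2$, is on $\bot$.

For each $l\in\{1,2\}$, the distribution $\rho$ spreads mass $\sqrt\theta/2$ uniformly over the pairs (cell of level $l$, go). Its remaining mass is on $\bot$.

Backward induction over the levels shows that cells, clocks and gates have optimal value zero, and that
$$Q^*(d_l,\text{go})=-\delta_l.\tag{5}$$
Thus every policy whose gates all quit is optimal.

**Lemma 5 (Regularity)** *The problem is $B_0$-regular, with $B_0$ independent of $n$ and $m$. Moreover, $J(Q^\pi)\ge\eta$ for all $\pi$.*

**Proof** Rewards are $O(\eta)$ and the state space is finite, so B1 holds.

For B2, the supremum norm is at most $1+2\Lambda$ times the largest absolute coordinate. There are at most $n$ cells, so the $i$th largest scale is at most $Ci^{-1/\alpha}$. Covering the unit ball coordinate by coordinate gives entropy at most $\sum_i\ln\lceil Ci^{-1/\alpha}/u\rceil\le Cu^{-\alpha}$. The entropy is zero for $u\ge C$. Rescaling proves B2.

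For B3, the three sources of a level have the same transition law, and constants satisfy the affine relation in the table. Hence $r$ and $P^\pi Q$ belong to $\mathcal H$. The hold and clock coordinates of $P^\pi Q$ vanish. Each other coordinate at level $l$ is at most a constant times the largest absolute coordinate of $Q$ at levels $l$ and $l+1$, and those coordinates have scales $O(\sigma_l)$. Summing over levels gives $J(P^\pi Q)=O(J(Q))$. Also $J(r)=O(\eta)$, and $T^\pi$ preserves the bound $1/(1-\gamma)$.

Under any policy, the value of $d_l$ lies in $[-2\delta_l,0]$. So the hold and clock coordinates of $Q^\pi$ vanish, its pump coordinates equal $\eta\sigma_l^2$, and its other coordinates are $O(\delta_l)$. This gives $\eta\le J(Q^\pi)=O(\eta)$.

For B4, fix a time and a sequence of policies. Each passage to the next level requires a fair coin to select the gate, so level $l$ has probability at most $\sqrt\theta\,2^{2-l}$. Conditional on being a cell of that level, the state is uniform. The squared norm in B4 is therefore at most
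$$6+3\sum_{l}\frac{\theta\,4^{2-l}}{\eta\theta\nu_l}\le C.\qquad∎$$

### A.2 Typical Data

Divide the cells of each level into a first and a second half. A cell is *safe* if it is in the first half, receives a sample from $a_l$ in every data set, and receives no sample from $b_l$ or $e_l$ in any data set.

A data set *marks* a cell if, within that data set, the cell receives at least one sample from $b_l$, none from $e_l$, and fewer than $1/(13\theta)$ from $a_l$.

We call the data *typical* if the following hold for every level and every data set.

- **(T1)** Each of these counts is within a factor $1\pm\eta$ of its expectation: the samples from each source and from the pump; the go samples from the gate and from the clock; and the go samples from the cells with each of the two possible successors.
- **(T2)** At least 40% of the samples from $a_l$ land in safe cells, and at least 40% land in the second half.
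- **(T3)** At least 80% of the samples from $b_l$ land in cells that this data set marks.

**Lemma 6** *The data are typical with probability at least $1-1/n$.*

**Proof** We have $\nu_l\ge c/\ln^2n$, $\kappa\le C\ln n$ and $n/m\ge\ln^sn$. Hence every expected count in (T1), as well as $N_l/(m\kappa)$, is at least $c\ln^2n$. We show that each of $O(mL)$ bad events has probability at most $2\exp(-c\ln^2n)$. For (T1), this is Chernoff's bound.

Condition on the starting pairs of all samples, with source counts as in (T1). Fix a level and write $N=N_l$. The cells reached from its sources are independent and uniform.

A given cell receives no sample from $a_l$ in a given data set with probability at most $e^{-0.99\kappa}\le1/(100m)$. The number of such (cell, data set) pairs thus has mean at most $N/100$. It is a function of at most $3m\kappa N$ independent variables, each of which changes it by at most one. By McDiarmid's inequality, it exceeds $N/50$ with probability at most $\exp(-cN/(m\kappa))$. Also, all data sets together contain at most $N/100$ samples from $b_l$ and $e_l$.

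Fix a data set. Let $U$ consist of the first-half cells that receive a sample from $a_l$ in every *other* data set and no sample from $b_l$ or $e_l$ at all. Outside the preceding bad event, $|U|\ge0.47N$. The set $U$ is independent of where this data set's samples from $a_l$ land, and any of them that lands in $U$ lands in a safe cell. Hoeffding's inequality, applied to $U$ and to the second half, gives (T2).

Within one data set, at most $14\cdot2.02\,\theta\kappa N\le N/100$ cells receive either a sample from $e_l$ or at least $1/(13\theta)$ samples from $a_l$. The samples from $b_l$ land independently of these cells. Hoeffding's inequality gives (T3). ∎

### A.3 One Iteration

Under a given policy, a level is:

- *open* if its clock goes, each cell goes or holds, and its gate goes or quits;
- *closed* if its clock and gate quit, and each cell quits or holds.

Conditions on the gate are omitted at level $L$. An open level *fires* if its gate goes or if it is level $L$.

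A policy is *admissible* if the levels of one parity are open, the others are closed, every safe cell holds, and no second-half cell holds.

**Lemma 7 (One Iteration)** *Suppose that the data are typical, $\pi$ is admissible, and (4) holds. Let $\pi^+$ be the result of one iteration on any of the data sets. Then:*

1. *$\pi^+$ is admissible, with open and closed levels exchanged.*
2. *A cell holds under $\pi^+$ only if it holds under $\pi$ and is not marked by this data set.*
3. *If level $l\ge2$ fires under $\pi$, and no cell marked by this data set holds under $\pi$, then level $l-1$ fires under $\pi^+$.*

**Proof** We solve (1)–(2) over $\mathcal H$, and show in Step 2 that restriction to $\mathcal F$ changes nothing.

**Step 1: Optimality conditions.** Group the coordinates into blocks. At each level, $(q_a,q_b)$ is one block, whose feature vector $\phi$ equals $(1,0)^\top$, $(0,1)^\top$ and $\psi=(1+\Lambda,-\Lambda)^\top$ at the three sources. Every other coordinate is its own block, with an indicator feature. Different blocks have disjoint supports. We call the hold and clock blocks *light*, and the others *heavy*.

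For a block with coordinate vector $q$ and scale $\sigma$, define
$$\hat C=\mathbb E_n[\phi(Z)\phi(Z)^\top],\qquad G=\hat C+\lambda_h\sigma^{-2}I,$$
$$h=G^{-1}\mathbb E_n[\phi(Z)Y(Q)],\qquad\mu=\hat C(h-q)/\lambda_Q.$$
The vectors $h$ solve (1). The objective in (2) is the sum over blocks of
$$(q-h)^\top\hat C(q-h)+\lambda_Q\sigma^{-2}|q|^2.$$

Give sample $i$ the weight $\omega_i=\phi(Z_i)^\top G^{-1}\mu$, using the block whose support contains $Z_i$. Put $\omega_i=0$ if there is no such block. Differentiating the objective shows that, at its minimizer, every block satisfies
$$\mu=\sigma^{-2}q+\gamma\,\mathbb E_n[\omega\,\phi(Z')].\tag{6}$$
If all targets of a one-dimensional block vanish, then $h=0$, and (6) becomes
$$(\sigma^{-2}+\hat C/\lambda_Q)\,q=-\gamma\,\mathbb E_n[\omega\,\phi(Z')].\tag{7}$$
This applies to all light blocks, and to $q_x$ at closed levels. In particular,
$$q_x=q_o=0\ \text{ at closed levels},\qquad f_j=0\ \text{ if cell $j$ does not hold}.\tag{8}$$

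By (T1), the heavy and clock blocks of level $l$ have $\hat C\succeq(\theta\nu_l/2)I$. For these blocks, (4) gives
$$\max(\lambda_h,\lambda_Q)\,\sigma_l^{-2}\|\hat C^{-1}\|\le C/\ln n\le\eta.\tag{9}$$
Consequently, a one-dimensional heavy block with average target $\bar Y$ satisfies
$$h=\zeta\bar Y,\qquad\mathbb E_n[\omega\,\phi(Z)]=\zeta\mu,\qquad\text{where }\zeta=\hat C/G\in[1-\eta,1].\tag{10}$$

For a source block, let $\hat\nu_a,\hat\nu_b,\hat\nu_e$ be the empirical masses, let $\omega_a,\omega_b,\omega_e$ be the weights, and put $D=\operatorname{diag}(\hat\nu_a,\hat\nu_b)$. Then $G-D=\hat\nu_e\psi\psi^\top+\lambda_h\sigma_l^{-2}I$, so $\|D^{-1}\|\,\|G-D\|=O(\eta)$. Both $G^{-1}D$ and $DG^{-1}$ therefore equal $I+O(\eta)$, and
$$h=(\bar Y_a,\bar Y_b)^\top+O(\eta\max|Y|),\qquad(\hat\nu_a\omega_a,\hat\nu_b\omega_b,\hat\nu_e\omega_e)=(\mu_a,\mu_b,0)+O(\eta|\mu|).\tag{11}$$
Here $\bar Y_a,\bar Y_b$ are the average targets at $a_l,b_l$, and the maximum is over the samples of the block.

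**Step 2: A first bound.** List the heavy blocks other than the pumps in the order: sources, $q_x$ and $q_d$ of level 1, then those of level 2, and so on. A sample from a listed block leads to the next listed block, to a light block, or to a pair of value zero. At a closed level, the links into and out of $q_x$ are absent. The list thus splits into unlinked *segments* of at most five blocks. Each segment meets at most one open level. Within a segment, $\sigma_l$ and $\delta_l$ vary by bounded factors.

Set the light coordinates to zero, and solve $q=h$ backward along each segment and at the pumps. This gives a function $\tilde Q$ with $\hat h(\tilde Q)=\tilde Q$. By (10) and (11), its listed coordinates are $O(\delta_l)$, and its pump coordinates lie in $[0,\eta\sigma_l^2]$. So $J(\tilde Q)=O(\eta)$.

On the ball $\{J(Q)\le J(\tilde Q)\}$, both $Q$ and $\hat h(Q)$ have supremum norm $O(\eta)$. The constrained and unconstrained outer objectives therefore agree on this ball. Outside it, both exceed their common value $\lambda_QJ^2(\tilde Q)$ at $\tilde Q$. Hence they have the same unique minimizer $\hat Q$, and $J(\hat Q)\le1$. In particular, $|f_j|\le\varepsilon\le\eta\delta_L$ for every cell.

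Consider a segment that meets level $l$, and let $\bar q$ be its largest absolute coordinate in $\hat Q$. Let $q_o$ be the clock coordinate of its open level, or zero if it has none. Applying (6) forward along the segment, with (10) and (11), gives $|\mu|=O(\sigma_l^{-2}\bar q)$. By (9), $|q-h|=O(\eta\bar q)$. Working backward then gives $\bar q=O(\delta_l+|q_o|+\eta\bar q)$. For small $\eta$, we conclude that
$$\bar q=O(\delta_l+|q_o|),\qquad|\mu|=O(\sigma_l^{-2}\bar q),\qquad|q-h|=O(\eta\bar q).\tag{12}$$

**Step 3: The clocks.** Let level $l$ be open. No sample leads to its pump, so (6), (9) and (10) give
$$\mu_p=\sigma_l^{-2}q_p=(1+O(\eta))(\eta+\gamma\sigma_l^{-2}q_o).$$
The clock is reached only from the pump and from go samples at cells. By (7), (10) and (12),
$$(\beta_l^{-2}+\hat C_o/\lambda_Q)\,q_o=-\gamma\eta(1+O(\eta))+O\big(\sigma_l^{-2}(\delta_l+|q_o|)\big).$$
Now $\sigma_l^{-2}\delta_l=O(\eta^2)$, and $\sigma_l^{-2}\le\eta\hat C_o/\lambda_Q$ by (9). Therefore
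$$q_o=-(1+O(\eta))\Big(\frac1{\delta_l}+\frac{\hat C_o}{\gamma\eta\lambda_Q}\Big)^{-1}.\tag{13}$$
Thus $-(1+O(\eta))\delta_l\le q_o<0$, and $\bar q=O(\delta_l)$ in (12). At level $L$, the bounds $\delta_L\le\eta^2/n^2$ and $\lambda_Q\ge1/n$ give $q_o=-(1+O(\eta))\delta_L$.

**Step 4: The other values.** At level $l$, let $\tau_a$ and $\tau_b$ be the fractions of the samples from $a_l$ and $b_l$ that land in cells that do not hold. Admissibility and (T2) give $0.4\le\tau_a\le0.6$. By (8), (11) and (12), at every level,
$$q_a=-10A\delta_l+\gamma\tau_aq_x+O(\eta\delta_l),\qquad q_b=2A\delta_l+\gamma\tau_bq_x+O(\eta\delta_l).\tag{14}$$
For $l\ge2$, substituting these into the target of the preceding gate gives
$$\hat Q(d_{l-1},\text{go})=-2\delta_l-\gamma^2q_x\big(\Lambda(\tau_b-\tau_a)-\tau_a\big)+O(\eta\delta_l).\tag{15}$$
If level $l<L$ is open, then level $l+1$ is closed. By (8) and (15), the gate of level $l$ therefore has $q_d=-(1+O(\eta))\delta_l<0$.

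At an open level, $|q_x-h_x|=O(\lambda_Q\sigma_l^{-2}\delta_l/\nu_l)$. By (13), its ratio to $|q_o|$ is
$$O\big(\lambda_Q\sigma_l^{-2}/\nu_l+\sigma_l^{-2}\delta_l/\eta\big)=O(\eta).$$
Let $\chi$ indicate that the gate goes, with $\chi q_d=0$ at level $L$. Then (T1) and (10) give
$$q_x=(1+O(\eta))\,\frac\gamma2\,(q_o+\chi q_d)<0.\tag{16}$$
So $|q_x|\le(1+O(\eta))\gamma\delta_l$. If the level fires, then also $|q_x|\ge(1-O(\eta))\gamma\delta_l/2$.

**Step 5: Signs of the weights.** In this step, we measure each $\mu$ in units of $\sigma_l^{-2}\delta_l$, where $l$ is the level under consideration.

Suppose that level $l$ is open. The preceding gate, if there is one, quits, so the second term of (6) vanishes for its block. By (15) and $\gamma^3(1+\Lambda)\le36$, that block has $|\mu|\le38+O(\eta)$. Since $A=40(1+\Lambda)$, equations (6) and (14) give
$$-11A\le\mu_a\le-9A,\qquad A\le\mu_b\le3A.$$
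Using (6), (11) and $q_x<0$, we get
$$\mu_x\le\gamma(\tau_a\mu_a+\tau_b\mu_b)+O(\eta)\le-0.6\gamma A+O(\eta)<0.$$
If $l<L$, then $q_d<0$, and a further application of (6) gives $\mu_d<0$.

Suppose that level $l$ is closed. The preceding level, if there is one, is open, so its gate has $\mu_d<0$. By (6) and (14), for some $t\ge0$ with $t=O(1)$,
$$\mu_a=-10A-(1+\Lambda)t+O(\eta),\qquad\mu_b=2A+\Lambda t+O(\eta).$$

In both cases, $\mu_a\le-A$, $\mu_b\ge A$ and $|\mu_a|\le11\mu_b$, and both quantities are $O(1)$. By (11) and (T1), at every level,
$$\omega_a<0<\omega_b,\qquad|\omega_a|\le13\theta\,\omega_b.\tag{17}$$

**Step 6: The greedy policy.** At every cell, go has value $q_x\le0$ and quit has value zero. So cell $j$ holds under $\pi^+$ exactly when $f_j>0$. By (8), this requires that it hold under $\pi$.

For a cell that holds under $\pi$, equation (7) shows that $f_j$ has the opposite sign to the total weight of the samples landing there. By (17), that total is negative for a safe cell and positive for a marked cell. This proves part 2, and the conditions on holding cells in part 1.

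At an open level, go has negative value at the cells, the clock and the gate, so the level becomes closed. At a closed level, $q_x=q_o=0$. The tie-breaking order then makes the clock and the non-holding cells go, so the level becomes open. This proves part 1.

Under the hypotheses of part 3, (T3) gives $\tau_b\ge0.8$. Hence $\Lambda(\tau_b-\tau_a)-\tau_a\ge\Lambda/5-1\ge6/\gamma^3$. By (15) and the lower bound on $|q_x|$,
$$\hat Q(d_{l-1},\text{go})\ge(-2+3-O(\eta))\delta_l>0.$$
So level $l-1$ is open under $\pi^+$ and its gate goes. ∎

### A.4 Completing the Proof

Let $\pi_0$ have its even levels open, its odd levels closed, all gates quitting, and exactly the first-half cells holding. This policy is optimal, admissible and independent of the data.

Suppose that the data are typical. By Lemma 7, every $\pi_k$ is admissible, and level $l$ is open exactly when $k+l$ is even. Once a data set has been used, the cells that it marks never hold again. Therefore, if iteration $k$ is stale and level $l\ge2$ fires under $\pi_k$, then level $l-1$ fires under $\pi_{k+1}$.

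Let iterations $K-L,\dots,K-1$ be stale, and choose $l\in\{1,2\}$ with $K+l$ even. Level $L$ is open, and hence fires, under $\pi_{K-(L-l)}$. By induction, level $l$ fires under $\pi_K$, so $\pi_K(d_l)=\text{go}$.

By (5), $Q^*-Q^{\pi_K}\ge\gamma\delta_l/2$ at every pair (cell of level $l$, go). Thus
$$\mathcal L(\pi_K)\ge\frac{\gamma\delta_2\sqrt\theta}4\ge\frac c{\sqrt{m\ln(2m)}}.$$
Lemmas 5 and 6 give the remaining assertions. ∎

## Appendix B. Proof of Proposition 2 (Policy Evaluation)

We use the following special case of Theorem 19.3 of Györfi et al. (2002), which is reproduced as Lemma 22 in Farahmand et al. (2016).

**Lemma 8** *Let $\mathcal G$ be a class of measurable functions with $|g|\le b$ and $\mathbb Eg^2\le b\,\mathbb Eg$, where $b\ge1$. There are $c_b,C_b>0$ such that, if $nx\ge C_b$ and*
$$\sqrt n\,y\ge C_b\int_0^{\sqrt y}\sqrt{\ln\mathcal N_\infty(u,\mathcal G)}\,du\quad\text{for all }y\ge x/8,$$
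*then, with probability at least $1-60e^{-c_bnx}$, every $g\in\mathcal G$ satisfies $|\mathbb Eg-\mathbb E_ng|\le(x+\mathbb Eg)/2$.*

For $h,Q\in\mathcal F$, consider the functions
$$g^{(1)}=(h-Y(Q))^2-(T^\pi Q-Y(Q))^2,\qquad g^{(2)}=(h-Q)^2.$$
Their means are $\|h-T^\pi Q\|_\nu^2$ and $\|h-Q\|_\nu^2$. Both satisfy the moment conditions of Lemma 8. Because $\pi$ is fixed, both are Lipschitz in $(h,Q)$ in the supremum norm.

When $J(h)+J(Q)\le2^j$, the resulting classes thus have entropy at most $C(2^j/u)^{2\alpha}$. Since $2\alpha/(1+\alpha)\le1$ and $n\lambda\ge1$, Lemma 8 applies with $x=C(\lambda2^j+t/n)$. Take $C$ large and sum the failure probabilities over $j\ge0$. With probability at least $1-e^{-t}$, both families satisfy
$$|\mathbb Eg-\mathbb E_ng|\le\tfrac12\mathbb Eg+C\lambda(J(h)+J(Q))+C\Delta\tag{18}$$
for all $h,Q\in\mathcal F$, where $\Delta=\lambda+t/n$.

Compare $\hat h(Q)$ with $T^\pi Q$ in (1), and apply (18) and B3. Absorbing the term that is linear in $J(\hat h(Q))$ gives, for every $Q\in\mathcal F$,
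$$\|\hat h(Q)-T^\pi Q\|_\nu^2+\lambda J^2(\hat h(Q))\le C(\Delta+\lambda J^2(Q)).\tag{19}$$
At $Q=Q^\pi$, inequalities (18) and (19) give $\|Q^\pi-\hat h(Q^\pi)\|_n^2\le C\Delta$. Comparing $\hat Q$ with $Q^\pi$ in (2) yields
$$\|\hat Q-\hat h(\hat Q)\|_n^2+\lambda J^2(\hat Q)\le C\Delta.$$
The left side of (19) at $\hat Q$ is therefore at most $C\Delta$. By (18), so is $\|\hat Q-\hat h(\hat Q)\|_\nu^2$. The triangle inequality finishes the proof. ∎

## Appendix C. Proof of Corollary 4 (Long-Run Loss)

The upper bound is Theorem 3.

Under the random schedule, the probability that iterations $K-L,\dots,K-1$ are all stale tends to one as $K\to\infty$. If $m\le1/(\lambda\ln^sn)$, Theorem 1 therefore gives $\mathcal R(n,m)\ge c/\sqrt{m\ln(2m)}$. For larger $m$, we have $m^{-1/2}\le\sqrt\lambda\,\ln^{s/2}n$. It thus suffices to show that $\mathcal R(n,m)\ge c\sqrt\lambda$ for every $m$.

Take three states $x_0,x_1,\bot$ and the same three actions. Let $\nu$ be uniform and let $\rho$ be concentrated on $x_0$. Every action at $x_0$ leads to $x_1$, and all other pairs lead to $\bot$. At $x_1$, go earns $\sqrt\lambda/2$ and quit earns $\sqrt\lambda/4$. All other rewards are zero.

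Use three indicator blocks: $x_0$ with scale $1$, $(x_1,\text{go})$ with scale $\sqrt\lambda$, and $(x_1,\text{quit})$ with scale $1$. Define $J$ and $\mathcal F$ as in Appendix A. This problem is $B$-regular for a constant $B$.

Backward substitution gives a function $\tilde Q=\hat h(\tilde Q)$ with $J(\tilde Q)\le1$. On the unit ball of $J$, both $Q$ and $\hat h(Q)$ are bounded by one. As in Step 2 of Lemma 7, the constraints are inactive and $J(\hat Q)\le1$. By (6), the block of $x_0$ has $|\mu|\le1$.

With probability at least $1/2$, the data set used in iteration $K-1$ has $\hat C\ge1/18$ for each block. Whatever policy is evaluated, (6) then shows that the two blocks at $x_1$ satisfy
$$q=\Big(\frac{\hat C}{\hat C+\lambda/\sigma^2}\Big)^2r+O(\lambda).$$
So go has estimated value at most $\sqrt\lambda/8+O(\lambda)$, while quit has estimated value $\sqrt\lambda/4+O(\lambda)$. For large $n$, the policy $\pi_K$ quits at $x_1$ and has loss $\gamma\sqrt\lambda/4$. ∎
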